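\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\bS}{\mathbf S}
\newcommand{\bg}{\mathbf g}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\sK}{\mathsf K}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Partner}{\textnormal{\textsc{Partner}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}
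\DeclareMathOperator{\sgn}{sign}

\title{Agnostic Proper Learning of Lipschitz Functions\\ with the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $1$-Lipschitz functions can be learned properly and agnostically under the Gaussian distribution on $\R^d$ with the same exponent as improper polynomial regression. For labels of variance at most $V^2$, the learner outputs a globally $1$-Lipschitz function whose absolute or root-mean-square error is at most $\opt+\eps$, in time
\[
 (2+d\eps^2)^{O(1/\eps^2)}\,V^{O(1)} .
\]
The previous bound, due to Lange, Marcussen and Vasilyan, is $(d+1)^{\mathrm{poly}(V/\eps)}$, with exponent $\widetilde O(V^2/\eps^6)$ for absolute loss. For $d\ge1/\eps^2$ our exponent is optimal up to a constant factor, even for the sample complexity of improper learning from noiseless examples.

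The main tool is a black-box local corrector. It turns any function into a Lipschitz one, at a distance within a constant factor of the best possible plus $\eps$, with $2^{O(1/\eps^2)}d^{O(1)}$ queries per evaluation. The corrector runs a greedy matching on randomly sampled violations. The same matching tells the learner how to move its polynomial toward the Lipschitz class.
\end{abstract}

\section{Introduction}
A predictor $h:\R^d\to\R$ is $\lambda$-Lipschitz if
\[
 |h(x)-h(y)|\le\lambda\|x-y\|\qquad\text{for all }x,y\in\R^d,
\]
where the norm is Euclidean. Applications to privacy and robustness rely on this inequality at every pair of points, including points that never occur in the data. They therefore call for a \emph{proper} learner, one whose output is itself Lipschitz. We determine the cost of proper learning when the inputs are standard Gaussian.

\paragraph{The price of properness.}
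A $1$-Lipschitz function is $\eps$-close to a polynomial of degree $1/\eps^2$, so improper learning takes time $(d+1)^{O(1/\eps^2)}$ \cite{BK25,FPMMN26}. Lange, Marcussen and Vasilyan \cite{LMV26} recently gave the first proper learner whose running time is polynomial in $d$ for fixed $\eps$. They state the exponent as an unspecified polynomial. With their parameters, for absolute loss, it has order $\eps^{-6}\log(1/\eps)$ in the realizable case and $\eps^{-6}(V^2+\log(1/\eps))$ for agnostic labels of variance $V^2$. This leaves a question:
\begin{quote}
\emph{Does a Lipschitz output require a larger exponent than an unrestricted one?}
\end{quote}
Their correction step is analyzed for a specially trained polynomial whose gradient exceeds $1$ by an exponentially small amount on average. This suggests a second question:
\begin{quote}
\emph{Can every function that is close to Lipschitz be corrected locally?}
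\end{quote}

\subsection{Our results}
The first answer is no and the second is yes. Let $\gamma$ be the standard Gaussian measure on $\R^d$ and $\cL$ the class of $1$-Lipschitz functions. Throughout, $0<\eps\le1$ and $0<\delta<1/2$. As in \cite{LMV26}, time counts real arithmetic operations, and a hypothesis is a deterministic evaluation procedure with stored constants. The \emph{complexity} of a learner bounds its sample size, training time, output size and evaluation time.

\begin{theorem}[Realizable proper learning]\label{thm:real}
There is an algorithm that, given examples $(\bx,g(\bx))$ with $\bx\sim\gamma$ and $g\in\cL$, returns $H$ such that, with probability at least $1-\delta$, $\Lip(H)\le1$ and $\|H-g\|_{L_2(\gamma)}\le\eps$. Its complexity is
\[
 (2+d\eps^2)^{O(1/\eps^2)}\log(2/\delta).
\]
\end{theorem}

For arbitrary labels and $r\in\{1,2\}$, put $\err_r(f)=(\E|f(\bx)-\by|^r)^{1/r}$ and $\opt_r=\inf_{h\in\cL}\err_r(h)$. Note that $\err_2$ is the square root of the squared loss.

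\begin{theorem}[Agnostic proper learning]\label{thm:agn}
Let $r\in\{1,2\}$. Suppose that $\bx\sim\gamma$ and $\operatorname{Var}(\by)\le V^2$ for a known $V\ge1$. There is an algorithm that, given examples $(\bx,\by)$, returns $H$ such that
\[
 \Pr\bigl[\Lip(H)\le1\ \text{ and }\ \err_r(H)\le\opt_r+\eps\bigr]\ge1-\delta .
\]
Its complexity is
\[
 (2+d\eps^2)^{O(1/\eps^2)}\,V^{O(1)}\log(2/\delta).
\]
\end{theorem}

Rescaling gives the following bounds for Lipschitz constant $\lambda\ge1$ and excess loss $\eps$.\footnote{Divide the labels and the accuracy by $\lambda$, and multiply the output by $\lambda$. For squared loss, ask for root-mean-square accuracy $\sqrt\eps$ in the realizable case. In the agnostic case ask for $\eps/(3V)$, which suffices because the best constant has $\err_2\le V$.} In every row, the confidence factor also drops from $\log^3(2/\delta)$ to $\log(2/\delta)$.
\begin{center}
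\begin{tabular}{lll}
\toprule
Setting & \cite{LMV26} & This paper\\
\midrule
Realizable, absolute loss & $(d+1)^{\mathrm{poly}(\lambda/\eps)}$ & $(d+1)^{O(\lambda^2/\eps^2)}$\\
Realizable, squared loss & $(d+1)^{\mathrm{poly}(\lambda/\eps)}$ & $(d+1)^{O(\lambda^2/\eps)}$\\
Agnostic, absolute loss & $(d+1)^{\mathrm{poly}(V\lambda/\eps)}$ & $(d+1)^{O(\lambda^2/\eps^2)}\,V^{O(1)}$\\
Agnostic, squared loss & $(d+1)^{\mathrm{poly}(V\lambda/\eps)}$ & $(d+1)^{O(V^2\lambda^2/\eps^2)}$\\
\bottomrule
\end{tabular}
\end{center}
The next theorem shows that the exponents in Theorems~\ref{thm:real} and~\ref{thm:agn}, and in the first three rows, are optimal in high dimension. We do not claim optimality for the last row or for $d<1/\eps^2$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\eps\le10^{-4}$ and $d\ge1/\eps^2$. Suppose that an algorithm, proper or not, uses $n$ noiseless Gaussian examples and achieves $\|H-g\|_{L_1(\gamma)}\le\eps$ with probability at least $0.99$ for every $g\in\cL$. Then $n\ge(2+d\eps^2)^{\Omega(1/\eps^2)}$.
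\end{theorem}

The corrector behind the learner makes no structural assumption on its input.

\begin{theorem}[Black-box local correction]\label{thm:filter}
There is an algorithm that, given query access to a Borel function $F\in L_2(\gamma)$, draws all its randomness in a preprocessing step and then answers queries to a function $H$. With probability at least $1-\delta$,
\[
 \Lip(H)\le1,\qquad \|H-F\|_{L_2(\gamma)}\le C\inf_{h\in\cL}\|F-h\|_{L_2(\gamma)}+\eps ,
\]
where $C$ is universal. Preprocessing and each evaluation use $2^{O(1/\eps^2)}d^{O(1)}\log(2/\delta)$ queries and operations.
\end{theorem}

\subsection{Our techniques}
\paragraph{Removing probes by a greedy matching.}
The corrector of \cite{LMV26} lets Gaussian probes around a query vote on thresholds. A very small set of bad probes can spoil the result. We first remove suspicious points, and let only the others vote. The removed points are the endpoints of a greedy matching in a random graph of violations, whose degrees do not depend on $d$.

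\paragraph{Training against the corrector.}
We impose no constraint on the gradient of the learned polynomial. The matched edges give a linear functional that bounds the error of the corrector, and we add this functional to the loss gradient in stochastic gradient descent. The analysis compares with the plain Hermite truncation of the best Lipschitz function, so degree $O(1/\eps^2)$ is enough.

\subsection{Related work}
\paragraph{Learning Lipschitz functions.}
The closest work is \cite{LMV26}. We take from it the idea of a lower envelope whose penalties are computed from Gaussian votes, which builds on the smoothing bound of \cite{SLR19}, and the centering of labels by a sample median. Bizeul and Klartag \cite{BK25} analyze improper polynomial estimators. Using random polynomials, they show that the metric entropy of Lipschitz functions is at least of order $\binom{d}{\lfloor c/\eps\rfloor^2}$ for $\eps>d^{-1/4}$, and they deduce lower bounds for noisy regression. Theorem~\ref{thm:lower} is a variant of their bound for noiseless labels and $\eps\ge d^{-1/2}$. Our main contribution is the upper bound.

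\paragraph{Local correction.}
Lipschitz filters were introduced in \cite{JR13}. On discrete domains, \cite{LLRV25} deletes a maximal matching of violated pairs and extends the function from the remaining points. Proper learning by local correction goes back to \cite{LRV22}, and \cite{LV23} obtains separating hyperplanes from matchings of violations in order to learn monotone functions agnostically. We use both of these ideas about matchings. They need a violation graph of small degree, and constructing a substitute for that graph in Gaussian space is the central step here.

\paragraph{Local simulation of greedy matching.}
Our matching procedure is the recursion of \cite{NO08}, run on a Poisson tree. Its average cost on finite graphs was bounded in \cite{YYI12,Beh21}. We prove the version that we need directly, by exhibiting a conserved quantity.

\section{Technical overview}
Let $F$ be bounded and close to a Lipschitz function, and fix a noise level $\sigma\approx\eps$. For a set $A$, let $v(x)$ be the probability that a $\sigma$-noisy copy of $x$ lands in $A$. The function $\sigma\sqrt{2\log(1/v(x))}$ is $1$-Lipschitz and behaves like the distance from $x$ to $A$. Using such proxies for the sublevel sets of $F$ gives a lower envelope that is always Lipschitz.

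The difficulty is that constant distances correspond to probabilities $e^{-\Theta(1/\sigma^2)}$. Errors of $F$ on a set that small can already move the envelope. In \cite{LMV26} the errors are made exponentially rare by raising the degree of the polynomial, and this accounts for the extra factor $\eps^{-4}$ in the exponent.

We tolerate the errors instead. Join $x$ to a noisy copy $w$ at rate $e^{\ell^2/(2\sigma^2)}$ when $|F(x)-F(w)|=\theta+\ell$ with $\ell\ge0$, where $\theta$ is a tolerance. This rate is the reciprocal of a Gaussian tail, which has two consequences.
\begin{itemize}
\item After a greedy matching, the unmatched probes around a typical point satisfy a Gaussian tail bound. This makes the envelope accurate (Lemma~\ref{lem:envelope}).
\item A Lipschitz function rarely changes by as much as $\theta/2+\ell$ along an edge. Hence a large matching proves that $F$ is far from Lipschitz (Lemma~\ref{lem:certificate}).
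\end{itemize}
Section~\ref{sec:scales} combines several tolerances to get an $L_2$ guarantee for unbounded functions without logarithmic losses. Section~\ref{sec:exact} replaces Monte Carlo evaluation by an exactly Lipschitz hypothesis. Section~\ref{sec:main} gives the learner.

\section{Preliminaries}
Bold symbols are random, and $\bx,\bz$ are independent samples from $\gamma$. All functions are Borel. Their norms, inner products and means are taken under $\gamma$, and $f^\circ=f-\E f$. The letter $C$ denotes a universal constant that may change between occurrences. Arithmetic, comparisons, rounding, $\exp$, $\log$, square roots, and drawing a uniform or Gaussian real each cost one operation.

\paragraph{Hermite expansions.}
Let $\cP_k$ be the space of polynomials of degree at most $k$, of dimension $D=\binom{d+k}k$. We store its elements in the orthonormal Hermite basis $(\mathrm{He}_\nu)_{|\nu|\le k}$ and write $f^{\le k}$ for orthogonal projection onto $\cP_k$. The polynomial $\Phi_x=\sum_{|\nu|\le k}\mathrm{He}_\nu(x)\mathrm{He}_\nu$ satisfies $\langle\Phi_x,p\rangle=p(x)$ for $p\in\cP_k$. Hypercontractivity \cite{OD14} gives $\|p\|_4\le3^{k/2}\|p\|_2$ on $\cP_k$. Therefore
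\begin{equation}\label{eq:features}
 \E\|\Phi_\bx\|_2^2=D,\qquad \bigl(\E\|\Phi_\bx\|_2^4\bigr)^{1/2}\le3^kD .
\end{equation}

\paragraph{Gaussian probes.}
For $0<\sigma\le1$ and $\rho=\sqrt{1-\sigma^2}$, a \emph{probe} at $x$ is $\bw_x=\rho x+\sigma\bz$. Write $U_\sigma f(x)=\E f(\bw_x)$. The law of $(\bx,\bw_\bx)$ is symmetric, with marginals $\gamma$. For bounded $f$,
\begin{equation}\label{eq:grad}
 \nabla U_\sigma f(x)=(\rho/\sigma)\,\E[\bz f(\bw_x)] .
\end{equation}

\begin{fact}[Lipschitz functions]\label{fact:lip}
For $h\in\cL$, $t\ge0$ and every integer $k\ge0$:
\begin{enumerate}
\item[(i)] $\Pr[|h(\bx)-\E h|\ge t]\le2e^{-t^2/2}$;
\item[(ii)] $\|h-h^{\le k}\|_2^2\le1/(k+1)$, and in particular $\|h^\circ\|_2\le1$;
\item[(iii)] $\Pr[|h(\bx)-U_\sigma h(\bx)|\ge t]\le2e^{-t^2/(5\sigma^2)}$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (i) is Gaussian concentration \cite{BLM13}. Part (ii) follows from $\sum_\nu|\nu|\langle h,\mathrm{He}_\nu\rangle^2=\|\nabla h\|_2^2\le1$. For (iii) we use the Maurey--Pisier rotation \cite{Pis86}. By mollifying, assume $h$ is smooth. Put $\alpha=\arcsin\sigma$ and $\bx_\phi=\bx\cos\phi+\bz\sin\phi$. For each $\phi$, the vector $\bx_\phi$ and its derivative $\bx'_\phi$ are independent standard Gaussians, and
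$h(\bw_\bx)-h(\bx)=\int_0^\alpha\langle\nabla h(\bx_\phi),\bx'_\phi\rangle\,d\phi$.
Jensen's inequality in $\bz$ and in $\phi$ gives $\E e^{s(U_\sigma h-h)}\le e^{s^2\alpha^2/2}$ for all real $s$. Apply the Chernoff bound and $2\alpha^2\le\pi^2\sigma^2/2\le5\sigma^2$.
\end{proof}

\begin{fact}[A proxy for distance]\label{fact:proxy}
For $u:\R^d\to[0,1]$ and $M>0$, the function $x\mapsto\min\{M,\sigma\sqrt{2\log(1/U_\sigma u(x))}\}$ is $1$-Lipschitz.
\end{fact}
\begin{proof}
The function is constant if $u=0$ almost everywhere or $u=1$ almost everywhere. Otherwise $r=U_\sigma u(x)$ lies in $(0,1)$ for every $x$. Put $m=\E[\bz u(\bw_x)]/r$. Jensen's inequality for the density $u(\bw_x)/r$ gives
\[
 e^{\|m\|^2}\le\E[u(\bw_x)e^{\langle m,\bz\rangle}]/r\le e^{\|m\|^2/2}/r .
\]
Thus $\|m\|\le\sqrt{2\log(1/r)}$, the usual level-one inequality. By \eqref{eq:grad}, the uncapped function has gradient norm $\rho\|m\|/\sqrt{2\log(1/r)}\le1$.
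\end{proof}

\begin{fact}[Sample median]\label{fact:median}
If $\E(\mathbf v-c)^2\le V^2$, then the median of $O(\log(2/\delta))$ independent copies of $\mathbf v$ is within $2V$ of $c$ with probability at least $1-\delta$.
\end{fact}
\begin{proof}
Each copy is within $2V$ of $c$ with probability at least $3/4$. Apply Hoeffding's inequality.
\end{proof}

\section{Greedy matching in Gaussian space}
Fix $\sigma$ and a symmetric function $K:\R^d\times\R^d\to[0,\Delta]$. Informally, edges from $x$ to its probes $w$ arrive during the time interval $[0,1)$ at rate $K(x,w)$, and an edge is added to the matching if both endpoints are still free. We work only with the following procedure, which returns the partner of $x$ at time $t$, or $\bot$ if there is none.

\begin{algo}[$\Partner(x,t)$]
Generate the points $t_1<t_2<\cdots$ of a Poisson process of rate $\Delta$ on $[0,t)$, one at a time. At each $t_i$:
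\begin{enumerate}
\item Draw a fresh probe $w_i$ at $x$.
\item With probability $K(x,w_i)/\Delta$, call $\Partner(w_i,t_i)$ with fresh randomness.
\item If the call was made and returned $\bot$, stop and return $w_i$.
\end{enumerate}
If the points run out, return $\bot$.
\end{algo}

Let $a(x)=\Pr[\Partner(x,1)=\bot]$ and $\bw^*=\Partner(\bx,1)$. Let $\mu$ be the law of $(\bx,\bw^*)$ restricted to the event $\bw^*\ne\bot$, without normalization. Its total mass is $m=\E[1-a(\bx)]$.

\begin{lemma}[Greedy matching]\label{lem:matching}
The procedure terminates almost surely, and the following hold.
\begin{enumerate}
\item[(a)] For every $x$, $\ \E[K(x,\bw_x)a(\bw_x)]\le\log(1/a(x))$.
\item[(b)] The measure $\mu$ is symmetric, its marginals are at most $\gamma$, and $\int f\,d\mu\le\E[K(\bx,\bw_\bx)f(\bx,\bw_\bx)]$ for all $f\ge0$.
\item[(c)] The call $\Partner(\bx,1)$ draws at most $\Delta(1+\Delta)$ probes in expectation, including those of all recursive calls.
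\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_t(x)=\Pr[\Partner(x,t)=\bot]$. Let $c_t(x)$ be the expected number of calls in the execution of $\Partner(x,t)$, including the first. Even if every Poisson point caused a call and no call stopped early, there would be only $(\Delta t)^n/n!$ calls at depth $n$ in expectation. So the procedure terminates, and $c_t\le e^\Delta$ for $t\le1$.

Define $\sK f(x)=\E[K(x,\bw_x)f(\bw_x)]$. Since $K$ and the law of $(\bx,\bw_\bx)$ are symmetric, $\sK$ is self-adjoint. Mark each Poisson point in advance with its probe, its coin, and an independent execution of its recursive call. Say that a point \emph{succeeds} if its coin allows the call and the call returns $\bot$. Successful points form a Poisson process with intensity $\sK a_s(x)$ at time $s$. A point at time $s$ is reached exactly when no earlier point succeeds. This has probability $a_s(x)$, independently of the mark of that point. Hence
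\begin{equation}\label{eq:ode}
 a_t=\exp\Bigl(-\int_0^t\sK a_s\,ds\Bigr),\qquad
 c_t=1+\int_0^ta_s\,\sK c_s\,ds .
\end{equation}
The first identity shows that $a_s\ge a_1=a$ for $s\le1$, and then gives (a).

Decomposing by the time of the first success shows that $\mu$ has density
\[
 K(x,w)\int_0^1a_s(x)a_s(w)\,ds
\]
with respect to the law of $(\bx,\bw_\bx)$. This density is symmetric and at most $K$. The first marginal of $\mu$ is $(1-a)\gamma$. This proves (b).

By \eqref{eq:ode}, $a_t$ and $c_t$ are continuously differentiable in $t$ in the supremum norm. Self-adjointness gives
\[
 \frac d{dt}\langle a_t,\sK c_t\rangle
 =-\langle a_t\,\sK a_t,\sK c_t\rangle+\langle\sK a_t,a_t\,\sK c_t\rangle=0 .
\]
Therefore
$\E c_1=1+\int_0^1\langle a_t,\sK c_t\rangle\,dt=1+\langle1,\sK1\rangle\le1+\Delta$.
Given the history before it starts, each call draws at most $\Delta$ probes of its own in expectation. This proves (c).
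\end{proof}

\section{From a matching to a Lipschitz function}\label{sec:single}
Fix $F\in L_2(\gamma)$, a noise level $0<\sigma\le1$, a tolerance $\theta\ge\sigma$, a height $B$ that is a positive multiple of $\sigma$, and $0<\zeta<1$. Put $\ell(x,w)=|F(x)-F(w)|-\theta$ and
\[
 K(x,w)=e^{\ell(x,w)^2/(2\sigma^2)}\cdot\one\{\ell(x,w)\ge0,\ |F(x)|\le B,\ |F(w)|\le B\}.
\]
This function is symmetric and at most $\Delta=e^{2B^2/\sigma^2}$. We use $\Partner$, $a$, $\mu$ and $m$ for this choice of $K$, and write $\beta=\Pr[|F(\bx)|>B]$.

\subsection{The envelope of the unmatched points}
Let $u(x)=0$ if $|F(x)|>B$. Otherwise let $u(x)$ be the probability that $\Partner(x,1)$ returns $\bot$ after drawing at most $\Delta(1+\Delta)/\zeta$ probes in total. By Lemma~\ref{lem:matching}(c) and Markov's inequality,
\begin{equation}\label{eq:trust}
 u\le a,\qquad \E[1-u(\bx)]\le m+\beta+\zeta .
\end{equation}
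A probe $w$ now votes with weight $u(w)$. Define the vote for a threshold $b$, the penalty, and the envelope by
\begin{align*}
 v_b(x)&=\E[u(\bw_x)\one\{F(\bw_x)\le b\}],\\
 \psi(r)&=\min\{2B,\sigma\sqrt{2\log(1/r)}\}=\sigma\sqrt{2\log(1/\max\{r,1/\Delta\})},\\
 G(x)&=\min_{b\in\sigma\mathbb Z\cap[-B,B]}\{b+\psi(v_b(x))\}.
\end{align*}

\begin{lemma}[A small matching gives an accurate envelope]\label{lem:envelope}
The function $G$ is $1$-Lipschitz, $|G|\le B$, and
\[
 \Pr[|G(\bx)-F(\bx)|>6\theta]\le4m+3\beta+2\zeta .
\]
\end{lemma}
\begin{proof}
Each term of the minimum is $1$-Lipschitz by Fact~\ref{fact:proxy}. Each is at least $-B$, and the term $b=-B$ is at most $B$.

Call $x$ \emph{good} if $|F(x)|\le B$, $a(x)\ge1/e$ and $U_\sigma u(x)\ge1/2$. By Markov's inequality and \eqref{eq:trust}, the other points have measure at most $\beta+2m+2(m+\beta+\zeta)$. Fix a good $x$. Lemma~\ref{lem:matching}(a) gives $\E[K(x,\bw_x)u(\bw_x)]\le1$. Since $u$ vanishes where $|F|>B$, it follows that
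\begin{equation}\label{eq:tail}
 \E\bigl[u(\bw_x)\one\{|F(\bw_x)-F(x)|\ge\theta+t\}\bigr]\le e^{-t^2/(2\sigma^2)}\qquad(t\ge0).
\end{equation}

For a lower bound on $G(x)$, take any threshold $b$ and put $t=F(x)-\theta-b\le2B$. If $t\ge0$, then \eqref{eq:tail} gives $v_b(x)\le e^{-t^2/(2\sigma^2)}$, so $\psi(v_b(x))\ge t$. The last inequality is trivial if $t<0$. Thus $G(x)\ge F(x)-\theta$.

For an upper bound, take the least threshold $b\ge\min\{B,F(x)+\theta+2\sigma\}$. Every $w$ with $u(w)>0$ and $F(w)>b$ has $F(w)>F(x)+\theta+2\sigma$. So \eqref{eq:tail} gives $v_b(x)\ge1/2-e^{-2}\ge e^{-2}$, and $\psi(v_b(x))\le2\sigma$. Hence $G(x)\le F(x)+\theta+5\sigma\le F(x)+6\theta$.
\end{proof}

\subsection{A large matching certifies distance}
Let $\bs=\sgn(F(\bx)-F(\bw^*))$ if $\bw^*\ne\bot$, and $\bs=0$ otherwise. Then $\E|\bs|=m$.

\begin{lemma}[Certificate]\label{lem:certificate}
For every $h\in\cL$,
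\[
 \E[\bs\cdot(F-h)(\bx)]\ge\theta m/4-C\sigma e^{-\theta^2/(80\sigma^2)} .
\]
\end{lemma}
\begin{proof}
Put $\tau=\theta/\sigma\ge1$ and
\[
 X(x)=\bigl(|h(x)-U_\sigma h(x)|-\theta/4\bigr)_+,\qquad
 Y(x,w)=\bigl(|h(w)-U_\sigma h(x)|-\theta/4\bigr)_+ .
\]
Then $|h(x)-h(w)|\le\theta/2+X+Y$. By the symmetry of $\mu$,
\begin{align*}
 2\,\E[\bs\cdot(F-h)(\bx)]
 &=\int\sgn(F(x)-F(w))\bigl[(F-h)(x)-(F-h)(w)\bigr]\,d\mu\\
 &\ge\int\bigl(\theta+\ell-|h(x)-h(w)|\bigr)\,d\mu\\
 &\ge\theta m/2-\int X\,d\mu-\int(Y-\ell)_+\,d\mu .
\end{align*}
The marginals of $\mu$ are at most $\gamma$, so Fact~\ref{fact:lip}(iii) gives
\[
 \int X\,d\mu\le2\sigma\int_0^\infty e^{-(t+\tau/4)^2/5}\,dt\le C\sigma e^{-\tau^2/80}.
\]
Wherever $K\cdot(Y-\ell)_+$ is nonzero we have $0\le\ell<Y$, so this product is at most $Ye^{Y^2/(2\sigma^2)}$. For fixed $x$, the map $z\mapsto h(\rho x+\sigma z)$ is $\sigma$-Lipschitz with mean $U_\sigma h(x)$. Thus $\Pr[Y(x,\bw_x)>\sigma t]\le2e^{-(t+\tau/4)^2/2}$ for $t\ge0$. Lemma~\ref{lem:matching}(b) and integration of this tail give
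\begin{align*}
 \int(Y-\ell)_+\,d\mu
 &\le2\sigma\int_0^\infty(1+t^2)e^{t^2/2}e^{-(t+\tau/4)^2/2}\,dt\\
 &\le2\sigma e^{-\tau^2/32}\int_0^\infty(1+t^2)e^{-t/4}\,dt\le C\sigma e^{-\tau^2/32}.\qedhere
\end{align*}
\end{proof}

\section{From one scale to an $L_2$ guarantee}\label{sec:scales}
Fix an integer $J\ge1$ and put $\eta=2^{-J}$. For $j=0,\dots,J$, apply Section~\ref{sec:single} with
\[
 B_j=2^j,\qquad \sigma_j=2^j\eta,\qquad \theta_j=4^j\eta,\qquad \zeta=\eta^4,
\]
and denote the resulting objects by $G_j,m_j,\beta_j,\bs_j$. All the signs $\bs_j$ use the same point $\bx$. Noise and height grow together, so every scale has the same bound $\Delta=e^{2/\eta^2}$. The tolerance grows faster than the noise, so the error terms in Lemma~\ref{lem:certificate} are summable.

We combine the scales by successive clipping, in the spirit of Lepski's method \cite{Lep91}:
\[
 G_{\le0}=G_0,\qquad
 G_{\le j}=\operatorname{median}\{G_j-6\theta_j,\ G_{\le j-1},\ G_j+6\theta_j\},\qquad
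 \cR[F]=G_{\le J}.
\]
A median of $1$-Lipschitz functions is $1$-Lipschitz, and $G_{\le j}$ lies between $G_{\le j-1}$ and $G_j$. Hence, for every $F$,
\[
 \cR[F]\in\cL,\qquad |\cR[F]|\le1/\eta .
\]
To account for large values of $F$, put $\Omega(y)=\min\{\eta^2y^4,y^2\}$ and $\omega(y)=\Omega(y)/y$, with $\omega(0)=0$. The \emph{feedback} for $F$ at $\bx$ is
\begin{equation}\label{eq:feedback}
 \bS=\omega(F(\bx))+\sum_{j=0}^J\theta_j\bs_j,\qquad\text{so that}\qquad |\bS|\le|F(\bx)|+2/\eta .
\end{equation}

\begin{proposition}[The feedback bounds the correction error]\label{prop:key}
Let $C_0=8\cdot10^4$. For all $F,q\in L_2(\gamma)$ and all $h\in\cL$ with $|\E h|\le2$,
\[
 \|\cR[F]-F\|_2^2\le C_0\,\E[\bS\cdot(F-q)(\bx)]+C\bigl(\eta^2+\|q-h\|_2^2\bigr).
\]
\end{proposition}
\begin{proof}
Put $W=\sum_j\theta_j^2m_j+\E\,\Omega(F)$. It suffices to prove
\begin{align}
 \|\cR[F]-F\|_2^2&\le10^4W+C\eta^2,\label{eq:primal}\\
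 \E[\bS\cdot(F-q)(\bx)]&\ge W/8-C\bigl(\eta^2+\|q-h\|_2^2\bigr).\label{eq:dual}
\end{align}

\emph{Proof of \eqref{eq:primal}.}
Say that scale $j$ \emph{fails} at $x$ if $|G_j(x)-F(x)|>6\theta_j$. At a scale that does not fail, we clip to an interval of length $12\theta_j$ containing $F(x)$, which cannot increase the distance to $F(x)$. There are three cases.
\begin{itemize}
\item If no scale fails, the final error at $x$ is at most $6\eta$.
\item If the last failing scale is $j<J$, the error is at most $12\theta_{j+1}=48\theta_j$.
\item If scale $J$ fails, then $|F(x)|>5/\eta$, and the squared error is at most $4F(x)^2=4\Omega(F(x))$.
\end{itemize}
Lemma~\ref{lem:envelope} now gives
\[
 \|\cR[F]-F\|_2^2\le36\eta^2+48^2\sum_j\theta_j^2(4m_j+3\beta_j+2\zeta)+4\,\E\,\Omega(F).
\]
Summing geometric series, we have $\zeta\sum_j\theta_j^2\le2\eta^2$ and
\[
 \sum_j\theta_j^2\one\{|y|>2^j\}\le\tfrac{16}{15}\eta^2\min\{|y|,1/\eta\}^4\le\tfrac{16}{15}\Omega(y).
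\]
So $\sum_j\theta_j^2\beta_j\le\frac{16}{15}\E\,\Omega(F)$, and \eqref{eq:primal} follows.

\emph{Proof of \eqref{eq:dual}.}
Write $f=q-h$. Since $|\bs_j|\le1$ and $\E|\bs_j|=m_j$,
\[
 \E[\bs_jf(\bx)]\le\theta_jm_j/8+\E\bigl[|f|\one\{8|f|>\theta_j\}\bigr].
\]
Subtract this from Lemma~\ref{lem:certificate}, multiply by $\theta_j$, and sum over $j$. Using $\sum_j\theta_j\one\{8|f|>\theta_j\}\le11|f|$, we get
\begin{equation}\label{eq:dual1}
 \sum_j\theta_j\E[\bs_j\cdot(F-q)(\bx)]
 \ge\frac18\sum_j\theta_j^2m_j-11\|f\|_2^2-C\eta^2\sum_{j\ge0}8^je^{-4^j/80}.
\end{equation}
The last series converges.

For the remaining term, let $y,z\in\R$. If $|z|\le|y|/2$, then $|\omega(y)z|\le\Omega(y)/2$. Otherwise $|\omega(y)z|\le|\omega(2z)z|=\Omega(2z)/2\le8\Omega(z)$. In both cases $\omega(y)(y-z)\ge\Omega(y)/2-8\Omega(z)$. Also $\Omega(q)\le\Omega(2h)+\Omega(2f)\le16\eta^2h^4+4f^2$, and $\E h^4\le C$ by Fact~\ref{fact:lip}(i). Therefore
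\[
 \E[\omega(F)(F-q)]\ge\tfrac12\E\,\Omega(F)-C\bigl(\eta^2+\|f\|_2^2\bigr).
\]
Adding \eqref{eq:dual1} proves \eqref{eq:dual}.
\end{proof}

\begin{lemma}[Estimating the correction]\label{lem:estimate}
Given any $x\in\R^d$ and $0<\xi\le1$, one can compute a random number in $[-1/\eta,1/\eta]$ whose expected distance from $\cR[F](x)$ is at most $\xi$. The worst-case cost is $(\Delta/\xi)^{O(1)}$ queries to $F$ and $d(\Delta/\xi)^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Each vote $v_b(x)$ is the success probability of the following trial. Draw a probe $w$ at $x$, check that $-B_j\le F(w)\le b$, and check that $\Partner(w,1)$ returns $\bot$ within $\Delta(1+\Delta)/\zeta$ probes. We abandon the trial when this limit is exceeded, so it always costs $\Delta^{O(1)}$ queries.

Replace each vote by its frequency in $n$ trials, which has expected error at most $n^{-1/2}$. The function $\psi^2$ is $2\Delta$-Lipschitz, so $|\psi(r)-\psi(r')|\le\sqrt{2\Delta|r-r'|}$. Each penalty thus has expected error at most $\sqrt{2\Delta}\,n^{-1/4}$. There are $(J+1)(2/\eta+1)\le\Delta$ penalties, and minima and medians do not amplify the largest error among them. Hence $n=\lceil4\Delta^6/\xi^4\rceil$ suffices. The bound on the range holds for any values of the votes in $[0,1]$.
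\end{proof}

\section{From estimates to an exactly Lipschitz output}\label{sec:exact}
Sampling errors destroy the Lipschitz property. We restore it by smoothing, fixing the random seeds, and interpolating on a fine grid. The grid is never stored.

\begin{lemma}[Exact rounding]\label{lem:exact}
Let $f:\R^d\to[-L,L]$ be $1$-Lipschitz, with $L\ge1$, and let $0<\eta\le1$. Put $\kappa=\eta/(4L)$ and $\xi=\kappa^3/(16d^2)$. Suppose that a randomized procedure with bounded running time returns, for every $x$, a value in $[-L,L]$ at expected distance at most $\xi$ from $f(x)$. Then one can construct a hypothesis $H$ such that, with probability at least $1-\delta$,
\[
 \Lip(H)\le1,\qquad\|H-f\|_2\le\eta .
\]
The hypothesis stores $(d/\kappa)^{O(1)}\log(2/\delta)$ seeds for the procedure, and an evaluation uses that many runs and further operations.
\end{lemma}
\begin{proof}
Put $s=\kappa/\sqrt d$ and $A(x)=\E f(x+s\bz)$. Then $|A-f|\le\kappa$ and $\|\nabla A\|\le1$. For unit vectors $e,e'$ we have $\partial_e\partial_{e'}A(x)=s^{-1}\E[\langle e,\bz\rangle\,\partial_{e'}f(x+s\bz)]$, so $\nabla A$ is $(1/s)$-Lipschitz.

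Let $\ell=\kappa s/(2d)$. Let $Q=[-R,R]^d$, where $R$ is the least multiple of $\ell$ that is at least $\sqrt d/\kappa$. Then $\gamma(\R^d\setminus Q)\le\kappa^2$, and the grid $Q\cap\ell\mathbb Z^d$ has $(d/\kappa)^{O(d)}$ points. Store $n$ independent pairs, each consisting of a Gaussian vector $z_i$ and a seed. For a grid point $v$, let $\widehat A(v)$ be the average over $i$ of the output at $v+sz_i$ with seed $i$. The mean of $\widehat A(v)$ is within $\xi$ of $A(v)$. By Hoeffding's inequality and a union bound, some
\[
 n=O\bigl(L^2\xi^{-2}(d\log(d/\kappa)+\log(2/\delta))\bigr)
\]
ensures, with probability at least $1-\delta$, that $|\widehat A-A|\le2\xi$ on the whole grid. Assume this event.

Divide each grid cube into $d!$ simplices according to the order of the coordinates within the cube \cite{Kuh60}. Let $I:Q\to[-L,L]$ be the continuous function that agrees with $\widehat A$ on the grid and is affine on each simplex. Evaluating $I$ takes one sort and $d+1$ values of $\widehat A$. A simplex has vertices $v_0$ and $v_i=v_{i-1}+\ell e_{\pi(i)}$, $1\le i\le d$, for a permutation $\pi$. On this simplex $\partial_{\pi(i)}I=(\widehat A(v_i)-\widehat A(v_{i-1}))/\ell$. By the mean value theorem,
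\[
 |\partial_{\pi(i)}I-\partial_{\pi(i)}A(v_0)|\le\frac{4\xi}\ell+\frac{\sqrt d\,\ell}s=\frac\kappa{\sqrt d}.
\]
So $\|\nabla I\|\le1+\kappa$ on every simplex, and $I$ is $(1+\kappa)$-Lipschitz on the convex set $Q$. Also $|I-A|\le2\xi+\sqrt d\,\ell\le\kappa$ on $Q$.

Return $H(x)=I(\Pi_Qx)/(1+\kappa)$, where $\Pi_Q$ is Euclidean projection. This function is $1$-Lipschitz. We have $|H-f|\le3\kappa L$ on $Q$ and $|H-f|\le2L$ elsewhere. Hence $\|H-f\|_2^2\le13\kappa^2L^2\le\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
For the analysis, fix $h\in\cL$ such that $t=\|F-h\|_2$ is within $\eta$ of the infimum. Then $\|F-\E h\|_2\le1+t$. By Fact~\ref{fact:median}, a sample median $c$ of $F(\bx)$ satisfies $|c-\E h|\le2+2t$ with probability at least $1-\delta/2$. Shifting $h-c$ by a constant of size at most $2t$ gives $h'\in\cL$ with $|\E h'|\le2$ and $\|F-c-h'\|_2\le3t$. Apply Proposition~\ref{prop:key} to $F-c$ and $h'$, with $q=F-c$. The feedback term vanishes, so
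\[
 \|c+\cR[F-c]-F\|_2\le C(t+\eta).
\]
Apply Lemmas~\ref{lem:estimate} and~\ref{lem:exact} to $\cR[F-c]$ with $L=1/\eta$ and failure probability $\delta/2$, and add $c$ to the result. A sufficiently small $\eta=\Theta(\eps)$ completes the proof.
\end{proof}

\section{Main algorithm}\label{sec:main}
Keep $\eta=2^{-J}$ and set $k=\eta^{-2}$, so that $\Delta=e^{2k}$. We first minimize a general convex objective over $\cL$, and then specialize to the two losses.

\subsection{Optimizing over Lipschitz functions}
Let $\cE:L_2(\gamma)\to\R$ be convex and $1$-Lipschitz. A \emph{loss oracle} takes $p\in\cP_k$ and returns a random $\bg^{\rm loss}\in\cP_k$ such that
\[
 \E\|\bg^{\rm loss}\|_2^2\le D,\qquad
 \E\langle\bg^{\rm loss},p-q\rangle\ge\cE(p)-\cE(q)\quad\text{for all }q\in\cP_k .
\]
For a radius $R\ge1$, set
\[
 A=\frac{4C_03^kR\sqrt D}{\eta^2},\qquad \alpha=\frac\eta{RA},\qquad M=\frac{2A}\alpha,\qquad
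 T=\Bigl\lceil\Bigl(\frac{RM}\eta\Bigr)^2\log\frac2\delta\Bigr\rceil .
\]

\begin{algo}[\textsc{LearnWithFeedback}]\label{alg:main}
Start with $p_1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Call the loss oracle at $p_t$. Draw $\bx_t\sim\gamma$ and the feedback $\bS_t$ for $p_t^\circ$ at $\bx_t$. Put
\[
 \bg_t=\bg_t^{\rm loss}+(C_0/\eta)\,\bS_t\,(\Phi_{\bx_t}-1).
\]
\item If computing $\bS_t$ needs more than $2(J+1)\Delta(1+\Delta)/\alpha^2$ probes, abandon it and put $\widetilde\bg_t=0$. Also put $\widetilde\bg_t=0$ if $\|\bg_t\|_2>M$. Otherwise put $\widetilde\bg_t=\bg_t$.
\item Let $p_{t+1}$ be the projection of $p_t-\frac R{M\sqrt T}\widetilde\bg_t$ onto $\{p\in\cP_k:\|p\|_2\le R\}$.
\end{enumerate}
Define $f_t=\langle p_t,1\rangle+\cR[p_t^\circ]$ and $f=\frac1T\sum_tf_t$. Return the hypothesis of Lemma~\ref{lem:exact} for $f$, with $L=R+1/\eta$ and failure probability $\delta/2$.
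\end{algo}

\begin{proposition}[Convex optimization over $\cL$]\label{prop:opt}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $H\in\cL$ with
\[
 \cE(H)\le\inf\{\cE(h):h\in\cL,\ \|h\|_2\le R\}+C\eta .
\]
The number of oracle calls and the complexity are $(2^kDR)^{O(1)}\log(2/\delta)$.
\end{proposition}
\begin{proof}
Fix $h$ within $\eta$ of the infimum and put $q=h^{\le k}$. Then $\|q\|_2\le R$, and $\|q-h\|_2=\|q^\circ-h^\circ\|_2\le\eta$ by Fact~\ref{fact:lip}(ii). Write $\E_t$ for expectation over round $t$, given the earlier rounds.

\emph{One round.}
Put $e_t=\|f_t-p_t\|_2$. Since $\langle\Phi_x-1,p\rangle=p^\circ(x)$ on $\cP_k$, Proposition~\ref{prop:key} applied to $p_t^\circ$, $q^\circ$ and $h^\circ$ gives
\begin{equation}\label{eq:round}
 \E_t\langle\bg_t,p_t-q\rangle\ge\cE(p_t)-\cE(q)+e_t^2/\eta-C\eta\ge\cE(f_t)-\cE(h)-C\eta .
\end{equation}
The second step uses $e_t^2/\eta\ge e_t-\eta$ and the Lipschitz property of $\cE$.

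\emph{Truncation.}
By \eqref{eq:feedback} and hypercontractivity, $(\E_t\bS_t^4)^{1/4}\le3^{k/2}R+2/\eta$. With \eqref{eq:features} and Cauchy--Schwarz, this gives $\E_t\|\bg_t\|_2^2\le A^2$. By Markov's inequality and Lemma~\ref{lem:matching}(c), Step~2 discards $\bg_t$ with probability at most $\alpha^2/2+\alpha^2/4$. Cauchy--Schwarz then gives
\[
 |\E_t\langle\bg_t-\widetilde\bg_t,p_t-q\rangle|\le2RA\alpha=2\eta .
\]

\emph{Summing the rounds.}
We use the standard regret bound for projected gradient descent \cite{Zin03}. With step size $s=R/(M\sqrt T)$,
\[
 \|p_{t+1}-q\|_2^2\le\|p_t-q\|_2^2-2s\langle\widetilde\bg_t,p_t-q\rangle+s^2M^2 .
\]
Summing gives $\sum_t\langle\widetilde\bg_t,p_t-q\rangle\le RM\sqrt T\le\eta T$. Each term differs from its conditional mean by at most $4RM$. By Azuma's inequality, with probability at least $1-\delta/2$, the sum of the conditional means exceeds this sum by at most $4RM\sqrt{2T\log(2/\delta)}\le6\eta T$. On this event,
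\[
 \frac1T\sum_t\E_t\langle\bg_t,p_t-q\rangle\le9\eta .
\]
By \eqref{eq:round} and convexity, $\cE(f)\le\cE(h)+C\eta$.

\emph{Output and resources.}
The average $f$ is $1$-Lipschitz and bounded by $L$. To estimate $f(x)$ within $\xi$, average $\lceil4L^2/\xi^2\rceil$ independent estimates of $f_t(x)$, each with a uniformly random $t$ and with accuracy $\xi/2$ in Lemma~\ref{lem:estimate}. The cost does not depend on $T$. Lemma~\ref{lem:exact} now gives $H\in\cL$ with $\cE(H)\le\cE(f)+\eta$, except with probability $\delta/2$. Since $d,k\le D$, a polynomial evaluation costs $D^{O(1)}$ operations. Each round of training and each estimate of $f$ therefore costs $(2^kDR)^{O(1)}$. The stated bound follows.
\end{proof}

\subsection{Absolute and root-mean-square error}
\begin{proof}[Proof of Theorem~\ref{thm:agn}]
Each of the at most three randomized stages below is run with failure probability $\delta/3$. Subtract a sample median from the labels, and add it back to the output. By Fact~\ref{fact:median}, we may then assume $\E\by^2\le9V^2$. If $h\in\cL$ has $\err_r(h)\le\err_r(0)$, then $|\E h|\le6V$ and $\|h\|_2\le7V$. So $\opt_r$ does not change if we require $\|h\|_2\le R:=7V$.

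\emph{The case $r=1$.}
Take $\cE=\err_1$, which is convex and $1$-Lipschitz on $L_2(\gamma)$. A fresh example gives the loss oracle $\bg^{\rm loss}=\sgn(p(\bx)-\by)\Phi_\bx$. Proposition~\ref{prop:opt} yields $\err_1(H)\le\opt_1+C\eta$.

\emph{The case $r=2$.}
Let $b=\E[\by\Phi_\bx]\in\cP_k$ be the orthogonal projection of the label onto $\cP_k$. We first estimate $b$. For $Y=108V^33^kD/\eta^2$, H\"older's inequality, Markov's inequality and \eqref{eq:features} give
\[
 \bigl\|\E[\by\one\{|\by|>Y\}\Phi_\bx]\bigr\|_2\le3V\cdot(3V/Y)^{1/2}\cdot(3^kD)^{1/2}=\eta/2 .
\]
Each coefficient of $\by\one\{|\by|\le Y\}\Phi_\bx$ has variance at most $Y^2$. Apply Fact~\ref{fact:median} to block averages, with $O(Y^2D\eta^{-2}\log(2D/\delta))$ examples in total. This estimates the means of all $D$ coefficients within $\eta/(2\sqrt D)$, and gives $\widehat b\in\cP_k$ with $\|\widehat b-b\|_2\le\eta$.

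Apply Proposition~\ref{prop:opt} to $\cE(f)=\|f-\widehat b\|_2$. The loss oracle returns the unit vector along $p-\widehat b$, or zero if $p=\widehat b$. For every $h\in\cL$ with $\|h\|_2\le R$, we obtain
\[
 \|H^{\le k}-b\|_2\le\|H-b\|_2\le\|h-b\|_2+C\eta\le\|h^{\le k}-b\|_2+C\eta .
\]
For $p\in\cP_k$ we have $\err_2(p)=(\|p-b\|_2^2+\err_2(b)^2)^{1/2}$, a nondecreasing $1$-Lipschitz function of $\|p-b\|_2$. Hence $\err_2(H^{\le k})\le\err_2(h^{\le k})+C\eta$. Both $H$ and $h$ are within $\eta$ of their truncations, so $\err_2(H)\le\opt_2+C\eta$.

In both cases, choose $\eta=\Theta(\eps)$ with $\max\{C,1\}\,\eta\le\eps$. Then $\eps^{-2}\le k=O(\eps^{-2})$, and
\[
 2^kD\le\bigl(2e(1+d/k)\bigr)^k=(2+d\eps^2)^{O(1/\eps^2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Realizable labels have $\opt_2=0$ and, by Fact~\ref{fact:lip}(ii), variance at most $1$. Apply Theorem~\ref{thm:agn} with $r=2$ and $V=1$.
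\end{proof}

\appendix
\section{Why the exponent cannot be improved}
As in \cite{BK25}, the hard targets are built from random polynomials. An exact real label could carry unlimited information, so we add a tiny Lipschitz perturbation that acts as independent noise on the sample.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $n\ge1$. Let $k\ge16$ be the largest even integer that is at most $(2400\eps)^{-2}$, and put $\sigma=1/(4\sqrt k)$. Write $\hat x=x/\|x\|$. For a standard Gaussian vector $\boldsymbol\xi\in\R^{d^k}$, define
\[
 Z(x)=\langle\boldsymbol\xi,\hat x^{\otimes k}\rangle,\qquad f=U_\sigma\sgn(Z).
\]
The values $Z(x)$ are standard Gaussian, with correlations $\langle\hat x,\hat w\rangle^k$. We have $|f|\le1$, and $\sigma f\in\cL$ by \eqref{eq:grad}.

\paragraph{Correlation with $Z$.}
Put $\bw=\bw_\bx$. From $\|\hat x-\hat w\|\le2\|x-w\|/\|x\|$ and $\E\|\bx\|^{-2}=1/(d-2)$,
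\[
 \E[1-\langle\hat\bx,\hat\bw\rangle]\le2\Bigl((1-\rho)^2+\frac{\sigma^2d}{d-2}\Bigr)\le8\sigma^2=\frac1{2k}.
\]
Since $t^k\ge1-k(1-t)$ for even $k$,
\begin{equation}\label{eq:corr}
 \E\langle f,Z\rangle=\sqrt{2/\pi}\;\E\langle\hat\bx,\hat\bw\rangle^k\ge0.39 .
\end{equation}
On the other hand, for each fixed $v:\R^d\to[-1,1]$, the variable $\langle v,Z\rangle$ is centered Gaussian with variance at most
\[
 \E\langle\hat\bx,\hat\bz\rangle^k=\frac1N,\qquad N=\prod_{j=0}^{k/2-1}\frac{d+2j}{1+2j}.
\]
Let $\mathbf v$ be a random function with values in $[-1,1]$ whose mutual information with $\boldsymbol\xi$ is $I$. The Donsker--Varadhan inequality, used as in \cite{XR17}, gives $t\,\E\langle\mathbf v,Z\rangle\le I+t^2/(2N)$ for all $t>0$. Thus
\begin{equation}\label{eq:info}
 \E\langle\mathbf v,Z\rangle\le\sqrt{2I/N}.
\end{equation}

\paragraph{The target.}
Tile $\R^d$ by cubes of side $a=\eps/(100n^2)$. Let $r(x)$ be the distance from $x$ to the boundary of its cube. Let $\chi$ be constant on each cube, with independent values uniform in $[-1,1]$. The product $\chi r$ is continuous and $1$-Lipschitz on each cube, so $g=(\sigma f+\chi r)/2\in\cL$.

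Run the learner on $g$, and let $\mathbf v$ be $2H/\sigma$ clipped to $[-1,1]$. When the learner succeeds, $\|\mathbf v-f\|_1\le3\eps/\sigma\le1/200$. Two inputs share a cube with probability at most $n^2a\le0.01$. Hence we may pass to the experiment in which every example receives its own independent value of $\chi$, and $\|\mathbf v-f\|_1\le1/200$ still holds with probability at least $0.98$. In that experiment $\E\|\mathbf v-f\|_2^2\le0.01+4(0.02)=0.09$. By \eqref{eq:corr} and Cauchy--Schwarz, $\E\langle\mathbf v,Z\rangle\ge0.09$. So \eqref{eq:info} gives $I\ge N/250$.

\paragraph{Information in the sample.}
The inputs are independent of $\boldsymbol\xi$, and the doubled labels lie in $[-1,1]$. Given the inputs and $\boldsymbol\xi$, the doubled labels are independent and uniform on intervals of lengths $2r(\bx_i)$. Comparing differential entropies and using data processing gives $I\le n\,\E\log(1/r(\bx))$. A Gaussian coordinate reduced modulo $a$ has density at most $2/a$. Hence $\Pr[r(\bx)\le at]\le4dt$, and $\E\log(1/r(\bx))\le1+\log(4d/a)$. We conclude that
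\[
 N/250\le n\log(1200\,dn^2/\eps).
\]
Now $N\ge d\ge\eps^{-2}$ and $N\ge(d/k)^{k/2}\ge2400^{16}$. If $n\le\sqrt N$, the right side is at most $\sqrt N\log(1200N^{5/2})<N/250$, a contradiction. Therefore $n>(d/k)^{k/4}\ge(2+d\eps^2)^{k/4}$.
\end{proof}

\end{document}
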